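# Sharp Energy- and Balanced-Norm Error Bounds for ENPINN in Transport Problems with Two Small Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) are trained on residuals, and a small residual need not mean that a boundary layer has been resolved. The ENPINN method of Maity, Das, Patawari and Jagtap multiplies the residual by a test function that vanishes on the boundary, and penalizes the product together with its gradient. Its existing energy-norm estimate contains a network-dependent constant, and its proof does not account for the test function. Here we determine the stability constant of the interior ENPINN loss for parabolic convection–diffusion–reaction problems with diffusion $\varepsilon$ and convection $\mu$, on the cube in any dimension and for every slowly varying test function. We do so in the energy norm and in a stronger, balanced norm in which inflow and outflow layers both have size one. The upper and lower bounds agree up to a factor $\log(2+\mu^2/\varepsilon)$, which cannot be removed in general. The resulting error bounds allow inexact initial and boundary values, and their constants do not depend on the network or the solution. An explicit test function makes the loss both stable and bounded on layers, up to logarithms. The balanced estimate extends to coupled systems.

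## 1. Introduction

Physics-informed neural networks [2] approximate the solution of a partial differential equation by minimizing its residuals. Their error analysis rests on stability estimates that convert a small loss into a small error [3, 4]. For problems without small parameters, such estimates are well developed. An $L^2$ boundary penalty yields at most $H^{1/2}$ control [5, 6], fractional boundary norms restore $H^1$ control [7, 8], and exact boundary values give $H^2$ control [5, 9]. These results are not uniform as the diffusion vanishes. For a one-dimensional reaction–diffusion equation, de Oliveira [10] recently obtained an $L^2$ estimate that is uniform in the diffusion.

Boundary layers have motivated several changes to the loss. Gradient-enhanced PINNs (gPINNs) add derivatives of the residual [11]. Frerichs-Mihov, Henning and John [12] compare loss functionals for convection-dominated problems, and Hu et al. [13] report accurate computations with the residual multiplied by the distance to the boundary. Maity, Das, Patawari and Jagtap [1] combine weighting and differentiation in ENPINN. Its interior loss is the squared $L^2(0,T;H^1)$ norm of $VR$, where $R$ is the residual and $V\in H_0^1$ is a test function.

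The main result of [1], Theorem 5.5 there, bounds the squared energy error on the unit square by the residuals. It leaves three difficulties. First, the boundary residual enters to the first power, with a constant depending on the exact solution and the trained network. Second, the proof writes $VR$ in place of $R$ in the error equation, which is justified only for $V\equiv1$. For test functions vanishing on the boundary, the resulting bound can fail (Example 6.3). Third, a layer of height one has energy norm of order $(\mu+\sqrt\varepsilon)^{1/2}$, so a small energy error does not show that the layer is resolved.

For finite elements, the third difficulty led to the balanced norms of Lin and Stynes [14] and the weighted norm of Madden and Stynes [15]. O'Riordan and Pickett [16] use a layer-weighted $C^1$ norm for a two-parameter problem in one dimension. Our norm follows the same principle. Our proofs use Hardy's inequality, energy weights that decrease along the flow [17], and the different treatment of inflow and outflow boundaries familiar from vanishing-viscosity estimates [18] and robust DPG methods [19]. The bounded multiplier in Appendix A is a version of Alinhac's ghost weight [20]. To our knowledge, the balanced-norm bounds for the ENPINN loss and the characterization of its test functions are new.

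Our contributions are the following.

- We prove energy estimates for the weighted loss with constants independent of the network and the solution (Theorem 5.1).
- We prove that the same interior loss controls a balanced norm, in every parameter regime and dimension (Theorem 5.3). This is the main result.
- We prove matching lower bounds, up to one logarithm, for every admissible test function (Theorem 5.5). For the polynomial bubble, the energy stability constant has order $\varepsilon^{-1}$ in two dimensions and is infinite in three.
- We give a test function for which stability, continuity and sampling constants are all at most logarithmic in $1/\varepsilon$ (Theorem 5.7), and we treat coupled systems (Theorem 5.8).

Sections 2 and 3 describe the problem and the loss. Section 4 states two weighted bounds, and Section 5 contains the error estimates. Section 6 gives analytical examples, and Section 7 concludes. The longer proofs are in the appendices.

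## 2. Mathematical Formulation and Layer Structure

### 2.1. Governing Problem

Let $d\ge1$, $\Omega_s=(0,1)^d$, $\Omega=\Omega_s\times(0,T)$ and $\Sigma=\partial\Omega_s\times(0,T)$. For $0<\varepsilon\le1$ and $0\le\mu\le1$, consider
$$
Lu:=u_t-\varepsilon\Delta u+\mu a\cdot\nabla u+bu=f\ \text{ in }\Omega,\qquad u|_\Sigma=0,\qquad u(0)=\xi. \tag{1}
$$
The coefficients $a(x)$ and $b(x)$ are Lipschitz, and $a_i\ge\alpha_0>0$ for all $i$, as in [1]. We put $\alpha=\max|a|$. No sign is imposed on $b$. We assume $f\in L^2(0,T;H^1(\Omega_s))$ and $\xi\in H_0^1(\Omega_s)$.

For every source in $L^2(\Omega)$ and initial value in $H_0^1$, problem (1) has a unique solution in
$$
W_0=H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)\subset C([0,T];H_0^1).
$$
This follows from [21, §7.1] and $H^2$ regularity on convex domains [22, Theorem 3.2.1.2]. We set $W=C^\infty(\overline\Omega)+W_0$.

The norms of $L^2(\Omega)$, $L^2(\Omega_s)$ and $L^2(\Sigma)$ are written $\|\cdot\|$, $\|\cdot\|_s$ and $\|\cdot\|_\Sigma$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\simeq$, depend only on $d$, $T$, $\alpha_0$, the $W^{1,\infty}$ norms of the coefficients, and the constant $K$ in (4). They never depend on $\varepsilon$, $\mu$, $u$ or the network.

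### 2.2. Boundary Layers and Norms

The distances to the inflow faces, the outflow faces and the whole boundary are
$$
\rho_-=\min_i x_i,\qquad \rho_+=\min_i(1-x_i),\qquad \rho=\min\{\rho_-,\rho_+\}.
$$
Almost everywhere, $a\cdot\nabla\rho_-\ge\alpha_0$ and $a\cdot\nabla\rho_+\le-\alpha_0$. The inflow and outflow layers described in [1, §2.2] have widths of order
$$
\ell=\mu+\sqrt\varepsilon\quad\text{and}\quad\delta=\varepsilon/\ell,\qquad\text{where }\ \varepsilon/2\le\delta\le\sqrt\varepsilon\le\ell\le2 .
$$
In the *convection regime* $\mu\ge\sqrt\varepsilon$, we have $\ell\le2\mu$. In the *reaction regime* $\mu<\sqrt\varepsilon$, we have $\ell\le2\sqrt\varepsilon\le4\delta$. Define the local length scale
$$
w=\min\{\rho_-+\ell,\ \rho_++\delta\},\qquad \rho+\delta\le w\le\rho+\ell, \tag{2}
$$
and the energy and balanced norms
$$
\|z\|_E^2=\|z\|^2+\varepsilon\|\nabla z\|^2,\qquad \|z\|_B^2=\|z\|^2+\|\sqrt w\,\nabla z\|^2. \tag{3}
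$$
Clearly $\|z\|_E^2\le2\|z\|_B^2$. For both layer functions $z=\exp(-x_1/\ell)$ and $z=\exp(-(1-x_1)/\delta)$, direct integration gives $\|z\|_E^2\simeq\ell$ and $\|z\|_B^2\simeq1$.

## 3. Formulation of the Loss

### 3.1. Residuals and Test Functions

Let $u_{N,p}$ be a network with parameters $p$. We use only that $u_{N,p}\in C^\infty(\overline\Omega)$, which holds for tanh networks. The error is $e=u_{N,p}-u\in W$. The interior, boundary and initial residuals are
$$
R=Lu_{N,p}-f=Le,\qquad g=u_{N,p}|_\Sigma,\qquad e_0=u_{N,p}(0)-\xi .
$$
A test function $V\in H_0^1(\Omega_s)$ is *admissible* if it is positive and locally Lipschitz in $\Omega_s$, and varies slowly in the sense that
$$
\rho|\nabla V|\le KV. \tag{4}
$$
Examples are $\rho$ and the bubble $\prod_ix_i(1-x_i)$.

### 3.2. Loss Function

With unit penalty coefficients and exact integration, the training loss of [1] is
$$
\mathcal L_{en}=\mathcal L_{int}+\|e_0\|_s^2+\|g\|_\Sigma^2,\qquad \mathcal L_{int}=\|VR\|^2+\|\nabla(VR)\|^2 .
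$$
For the balanced norm we keep $\mathcal L_{int}$ and include first derivatives of the other two residuals. We set $\mathcal L_{bal}=\mathcal L_{int}+\mathcal L_{dat}$, where
$$
\mathcal L_{dat}=\int_{\Omega_s}\Big(\frac{e_0^2}{\rho+\ell}+w|\nabla e_0|^2\Big)+\int_\Sigma\big(g^2+g_t^2+w^2|\nabla_\Gamma g|^2\big)
$$
and $\nabla_\Gamma$ is the tangential gradient. The two losses coincide when initial and boundary values are imposed exactly.

### 3.3. Critical Test Functions

Define two time scales by
$$
\frac1\tau=1+\frac\mu\rho+\frac\varepsilon{\rho^2},\qquad \frac1\theta=1+\frac\mu{\rho_+}+\frac\varepsilon{\rho^2}.
$$
Informally, a disturbance of diameter $\rho(x)$ created at $x$ stays near $x$ for time $\tau$ and survives for time $\theta\ge\tau$. From $\mu\le\ell+\delta\le\mu+2\sqrt\varepsilon$ and (2),
$$
\frac1{(\rho+\ell)(\rho+\delta)}\le\frac\tau{\rho^2}\le\frac2{(\rho+\ell)(\rho+\delta)},\qquad w\theta\ge\frac{\rho^2}{\rho+\ell}. \tag{5}
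$$
The *critical test functions* are
$$
V_E=\rho\sqrt\tau,\qquad V_B=\sqrt{w\theta\tau}.
$$
Both are admissible with $K=3$, and $V_E\lesssim V_B$. For an admissible $V$ and $X\in\{E,B\}$, put
$$
\omega_X(s)=\max_{\rho(x)=s}\frac{V_X(x)^2}{V(x)^2},\qquad M_X=\sup_s\omega_X(s),\qquad S_X=M_X+\int_\delta^\ell\omega_X(s)\frac{ds}s,
$$
with $\omega_X(s)=0$ for $s>1/2$. Then
$$
M_X\le S_X\le\Lambda M_X,\qquad \Lambda:=1+\log(\ell/\delta)\simeq\log(2+\mu^2/\varepsilon). \tag{6}
$$
Upper bounds involving $S_X$ are asserted when $S_X<\infty$.

## 4. Weighted Bounds

Fix an admissible $V$ and $X\in\{E,B\}$, and let $\sigma=\omega_X/S_X$. Then $0<\sigma\le1$ on $(0,1/2]$ and $\int_\delta^\ell\sigma(s)\,ds/s\le1$. As a function on $\Omega_s$, $\sigma$ means $\sigma(\rho)$.

The first lemma shows that the derivative in the loss recovers one power of the distance.

**Lemma 4.1.** *We have $\mathcal L_{int}\simeq\int_\Omega V^2(R^2/\rho^2+|\nabla R|^2)$. Consequently,*
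$$
\int_\Omega\frac{V_X^2}\sigma\Big(\frac{R^2}{\rho^2}+|\nabla R|^2\Big)\lesssim S_X\mathcal L_{int}. \tag{7}
$$

The second is a weighted energy estimate that allows nonzero boundary values.

**Lemma 4.2.** *Let $\phi$ be positive and Lipschitz on $\overline\Omega_s$, with*
$$
\mu a\cdot\nabla\log\phi+4\varepsilon|\nabla\log\phi|^2\le C. \tag{8}
$$
*Let $z\in W$ have trace $g$ on $\Sigma$. For $0<h\le\delta$, put*
$$
B_h=\frac\varepsilon h\|g\|_\Sigma^2+h\big(\|g_t\|_\Sigma^2+\varepsilon\|\nabla_\Gamma g\|_\Sigma^2\big).
$$
*Then*
$$
\sup_t\int_{\Omega_s}\phi z^2+\varepsilon\int_\Omega\phi|\nabla z|^2\lesssim\int_{\Omega_s}\phi z(0)^2+\int_\Omega\frac{\phi\tau}\sigma|Lz|^2+\|\phi\|_\infty B_h. \tag{9}
$$
*Condition (8) holds for $\phi=1$, for $\phi=1/(\rho+\ell)$, and for a weight $\phi\simeq w$.*

Both lemmas are proved in Appendix A.

## 5. Error Estimation and its Sharpness

### 5.1. Error Estimate in the Energy Norm

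**Theorem 5.1.** *For every admissible $V$, every network and every $0<h\le\delta$,*
$$
\|e\|^2+\varepsilon\int_\Omega\min\{1,\rho/h\}|\nabla e|^2\lesssim S_E\mathcal L_{int}+\|e_0\|_s^2+\frac\varepsilon h\|g\|_\Sigma^2. \tag{10}
$$
*Moreover,*
$$
\sup_t\|e\|_s^2+\|e\|_E^2\lesssim S_E\mathcal L_{int}+\|e_0\|_s^2+\ell\|g\|_\Sigma^2+\|g\|_\Sigma\big(\sqrt\varepsilon\|g_t\|_\Sigma+\varepsilon\|\nabla_\Gamma g\|_\Sigma\big). \tag{11}
$$

*Proof.* See Appendix B.1. ∎

**Remark 5.2.** If $V\gtrsim\rho$, then $S_E\lesssim1$ (Example 6.1). With $h=\varepsilon/2$, the unchanged loss $\mathcal L_{en}$ therefore controls the squared energy error outside a strip of width $\varepsilon/2$. In (11), the solution-dependent constant of [1] is replaced by computable norms of $g$.

The strip cannot be included using $\mathcal L_{en}$ alone. For $d=1$ and $\mu=b=0$, the smooth errors $\exp(-kx)\sin(2\varepsilon k^2t-kx)$ have bounded loss and unbounded energy norm as $k\to\infty$; compare [5].

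The proof uses $\mathcal L_{int}$ only through $\|VR/\rho\|^2$. Taking $V=\rho$ shows that (10) and (11) also hold with $\|R\|^2$ in place of $S_E\mathcal L_{int}$. Thus the unweighted residual is covered too, without its derivatives.

### 5.2. Error Estimate in the Balanced Norm

The derivative term in the loss becomes essential in the next estimate (see Example 6.3).

**Theorem 5.3.** *For every admissible $V$ and every network,*
$$
\sup_t\int_{\Omega_s}\frac{e^2}{\rho+\ell}+\|e\|_B^2\lesssim S_B\mathcal L_{int}+\mathcal L_{dat}. \tag{12}
$$

*Proof.* See Appendix B.2. ∎

**Remark 5.4.** The weight on $|\nabla e|^2$ rises from $\varepsilon$ to order $\varepsilon/\ell$ in the outflow layer, to order $\ell$ in the inflow layer, and to order one in the interior. No solution decomposition, $H^3$ regularity of $u$, or derivative bound on the network is assumed.

### 5.3. Sharpness of the Estimates

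Let $C_X(V)\in(0,\infty]$ be the least constant such that
$$
\|z\|_X^2\le C_X(V)\big(\|VLz\|^2+\|\nabla(VLz)\|^2\big)
$$
for all $z\in W_0$ with $z(0)=0$ and $Lz\in L^2(0,T;H^1)$. Each such $z$ is the error of the zero network for $f=-Lz$ and $\xi=0$. Hence no estimate valid for all data and networks can have a smaller constant in front of $\mathcal L_{int}$.

**Theorem 5.5.** *For every admissible $V$ and $X\in\{E,B\}$,*
$$
\Big\|\frac{V_X}V\Big\|_\infty^2\lesssim C_X(V)\lesssim S_X\le\Lambda\Big\|\frac{V_X}V\Big\|_\infty^2. \tag{13}
$$
*In particular, $C_X(V)\simeq\|V_X/V\|_\infty^2$ in the reaction regime. The factor $\Lambda$ cannot be omitted in general.*

*Proof.* The upper bounds follow from (6), (11) and (12). The lower bound is proved in Appendix B.3. The last assertion is Example 6.2. ∎

**Corollary 5.6.** *Let $V$ be admissible and independent of $\varepsilon,\mu$. Then $C_E(V)$ is bounded uniformly in both parameters if and only if $\inf V/\rho>0$. For every such fixed admissible $V$, $C_B(V)\to\infty$ as $(\varepsilon,\mu)\to(0,0)$.*

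*Proof.* Sufficiency follows from Remark 5.2. As $(\varepsilon,\mu)\to(0,0)$, we have $V_E\to\rho$ and $V_B\to\sqrt\rho$ pointwise. Thus (13) gives necessity, and also $\liminf C_B(V)\gtrsim\sup\rho/V^2$. This supremum is infinite, because $V/\rho\in L^2$ by Hardy's inequality, whereas $1/\rho\notin L^1$. ∎

### 5.4. Convergence with the Critical Test Function

Multiplying $V$ by a large number lowers its stability constant but raises the loss by the same factor. A useful test function must also keep the loss moderate on layers. To measure this, put
$$
[z]=\max_{|k|+2j\le3}\big\|w^{|k|}\partial_x^k\partial_t^jz\big\|_{L^\infty(\Omega)}.
$$
The layer functions of Section 2.2, and their products over the coordinates, satisfy $[z]\lesssim1$.

**Theorem 5.7.** *Let $V=V_B$.*

*(i) Every network satisfies*
$$
\Lambda^{-1}\|e\|_B^2\lesssim\mathcal L_{bal}\lesssim\log(2/\varepsilon)\,[e]^2 .
$$
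*Hence, if $p^*$ minimizes $\mathcal L_{bal}$ over a class of networks up to a tolerance $\gamma$, then*
$$
\|u-u_{N,p^*}\|_B^2\lesssim\Lambda\Big(\log(2/\varepsilon)\inf_p[u-u_{N,p}]^2+\gamma\Big).
$$

*(ii) Fix a network. Draw $N$ independent points in each of $\Omega$ and $\Omega_s$ with density proportional to $1/(\rho+\delta)$, and $N$ uniformly on $\Sigma$. Let $\widehat{\mathcal L}$ be the resulting importance-sampling estimate of $\mathcal L_{bal}$, and put*
$$
\mathcal K=[u_{N,p}]+\big\||f|+w|\nabla f|\big\|_\infty+\big\||\xi|+w|\nabla\xi|\big\|_\infty .
$$
*For $0<\beta<1$, with probability at least $1-\beta$,*
$$
\|e\|_B^2\lesssim\Lambda\Big(\widehat{\mathcal L}+\frac{\mathcal K^2\log(2/\varepsilon)\log(1/\beta)}N\Big).
$$

*Proof.* See Appendix B.4. ∎

### 5.5. Extension to Coupled Systems

As in [1], we also consider systems with several diffusion parameters:
$$
\partial_tu_k-\varepsilon_k\Delta u_k+a^k\cdot\nabla u_k+\sum_{j=1}^Jb_{kj}u_j=f_k,\qquad k=1,\dots,J. \tag{14}
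$$
Here $0<\varepsilon_k\le1$, the $a^k$ and $f_k$ are as in Section 2.1, and the $b_{kj}$ are Lipschitz. Let $e_k$ be the error in component $k$, with trace $g_k$, and let $R_k$ be the residual of the $k$th equation. Weights, norms and losses with index $k$ are formed with $(\varepsilon,\mu)=(\varepsilon_k,1)$ and an admissible test function $V_k$.

**Theorem 5.8.** *Let $u\in W^J$ solve (14). With a constant that also depends on $J$, but not on the $\varepsilon_k$ or their ratios,*
$$
\sum_k\|e_k\|_{B,k}^2\lesssim\sum_k\big(S_{B,k}\mathcal L_{int,k}+\mathcal L_{dat,k}\big).
$$

*Proof.* See Appendix C. ∎

## 6. Analytical Examples

**Example 6.1 (Standard test functions).** By (2) and (5),
$$
V_B^2\lesssim\frac{\rho^4}{(\rho+\delta)(\rho^2+\varepsilon)} .
$$
The reverse inequality holds at the points $(s,\dots,s)$ with $s\le1/2$, since there $\rho_+\ge1/2$ and $w\simeq s+\ell$. Suppose $V\gtrsim\rho^k$ everywhere and $V\simeq\rho^k$ at these points. Then, for $s\le1/2$,
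$$
\omega_E(s)\simeq\frac{s^{4-2k}}{(s+\ell)(s+\delta)},\qquad \omega_B(s)\simeq\frac{s^{4-2k}}{(s+\delta)(s^2+\varepsilon)} .
$$
The distance has $k=1$ and the bubble has $k=d$.

For $k=1$, the suprema have orders $1$ and $\varepsilon^{-1/2}$. The integrals in $S_E$ and $S_B$ are bounded by multiples of $\int_0^\ell ds/\ell$ and $\int_0^\infty ds/(s^2+\varepsilon)$. For $k=2$, the suprema have orders $1/(\ell\delta)$ and $1/(\varepsilon\delta)$, and the integrals are no larger because $\int_\delta^\infty s^{-2}ds=1/\delta$. For $k\ge3$, both suprema are infinite. Theorem 5.5 gives these exact orders for all $\varepsilon$ and $\mu$:

| Test function | $C_E(V)$ | $C_B(V)$ |
|---|---|---|
| distance $\rho$, any $d$ | $1$ | $\varepsilon^{-1/2}$ |
| bubble, $d=2$ | $\varepsilon^{-1}$ | $(\mu+\sqrt\varepsilon)\,\varepsilon^{-2}$ |
| bubble, $d\ge3$ | $\infty$ | $\infty$ |

**Example 6.2 (The logarithm is attained).** Let $d=1$, $\mu=a=b=1$, and let $\varepsilon$ be small. Put $s=1-x$, $\lambda=\log(1/\varepsilon)\simeq\Lambda$, and
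$$
z=t(1-s)q(s),\qquad q(s)=-\log(s+\varepsilon)-\lambda\exp(-s/\varepsilon).
$$
Then $z\in W_0$ and $z(0)=0$. Since $q(0)=0$ and $q(\varepsilon)\gtrsim\lambda$, the Cauchy–Schwarz inequality on $0<s<\varepsilon$ gives $\|z\|_E^2\gtrsim\lambda^2$.

We have $-\varepsilon q''-q'=s/(s+\varepsilon)^2$. Since $\lambda\varepsilon\le1$, we also have $|q^{(j)}|\lesssim(s+\varepsilon)^{-j-1}$ for $j\le2$. It follows that $|Lz|+\rho|\partial_xLz|\lesssim1/(s+\varepsilon)$. Moreover, $w\theta\le(s+\varepsilon)^2$ and $\tau/\rho^2\le1/(\rho+\varepsilon)$. By Lemma 4.1, the interior loss of $z$ for $V_B$, and hence for $V_E$, is at most $C\int_0^1(\rho+\varepsilon)^{-1}dx\lesssim\lambda$. Thus $C_X(V_X)\simeq\Lambda$ for both norms.

**Example 6.3 (Role of the derivative term).** Let $a_i=b=1$ and $\mu=\sqrt\varepsilon$, with $\varepsilon$ small. Take $z=t\,\eta((x-x_0)/\sqrt\varepsilon)$, where $0\ne\eta\in C_c^\infty(B(0,1))$ is fixed. Scaling gives
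$$
\|Lz\|+\sqrt\varepsilon\|\nabla Lz\|\lesssim\|z\|\simeq\sqrt\varepsilon\|\nabla z\| .
$$
If $\rho(x_0)=2\sqrt\varepsilon$ and $V=\rho$, then
$$
\|VLz\|^2+\varepsilon\|\nabla(VLz)\|^2\lesssim\varepsilon\|z\|^2 .
$$
Theorems 5.1 and 5.5 of [1] would together bound $\|z\|_E^2$ by a parameter-independent multiple of the left side. They therefore do not hold as stated for this test function.

If instead $x_0$ is the centre of the cube, then $\|z\|_B^2\gtrsim\varepsilon^{-1}\|Lz\|^2$. Without the derivative term, a uniformly bounded test function thus loses a factor $\varepsilon^{-1}$ in the squared balanced norm.

## 7. Conclusions

The stability of the interior ENPINN loss is governed by the ratio between its test function and an explicit critical one.

- A fixed test function gives uniform energy stability exactly when it is bounded below by a multiple of the distance to the boundary.
- Control of the layers themselves needs the derivative term and a parameter-dependent test function. The choice $V_B$ provides it with logarithmic constants.
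- Inexact initial and boundary values enter the bounds only through computable residuals.

The analysis concerns linear problems on a cube with flow transversal to its faces. The function $V_B$ uses the parameters and the position of the outflow faces. The sampling bound requires points drawn independently of the network. We have not analyzed the optimizer or carried out numerical experiments.

## Appendix A. Weighted Bounds

In the appendices, an integral without a domain is over $\Omega_s$ at a fixed time. Pointwise inequalities hold almost everywhere. Since $\rho^{-2}\le\sum_i\min\{x_i,1-x_i\}^{-2}$, the one-dimensional Hardy inequality gives
$$
\int\frac{y^2}{\rho^2}\le4\int|\nabla y|^2\qquad(y\in H_0^1(\Omega_s)). \tag{A.1}
$$

### A.1. Proof of Lemma 4.1

For almost every $t$, $VR$ is the product of an $H_0^1$ function and an $H^1$ function, so it lies in $W_0^{1,1}$. If $\mathcal L_{int}<\infty$, it therefore lies in $H_0^1$. Now (A.1) and (4) give
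$$
\|VR/\rho\|\le2\|\nabla(VR)\|,\qquad \|V\nabla R\|\le\|\nabla(VR)\|+K\|VR/\rho\| .
$$
The converse bound follows from the product rule, (4) and $\rho\le1$. Finally, $V_X^2/\sigma\le S_XV^2$ gives (7). ∎

### A.2. A Bounded Multiplier

We construct a Lipschitz function $m\simeq1$ and a function $n\ge0$ such that
$$
\mu a\cdot\nabla\log m+4\varepsilon|\nabla\log m|^2\le-c\mu n,\qquad \frac{\sigma\mu}\rho\le2+\mu n\ \text{ where }\rho\ge\delta. \tag{A.2}
$$
In the reaction regime $\mu\le2\delta$, so $m=1$ and $n=0$ suffice. In the convection regime, set
$$
Q(s)=\int_0^s\mathbf 1_{(\delta,\ell)}(r)\,\sigma(r)\frac{dr}r,\qquad n=Q'(\rho_-)+Q'(\rho_+),\qquad \log m=\frac{\alpha_0}{32}\big(Q(\rho_+)-Q(\rho_-)\big).
$$
Then $0\le Q\le1$ and $\varepsilon n\le2\varepsilon/\delta\le4\mu$. Also $a\cdot\nabla\log m\le-\alpha_0^2n/32$ and $|\nabla\log m|\le\alpha_0n/32$. This gives the first inequality with $c=\alpha_0^2/64$. The second holds because $\sigma/\rho=Q'(\rho)\le n$ for $\delta<\rho<\ell$, and $\mu/\rho\le1$ for $\rho\ge\ell$.

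Where $\rho<\delta$, we have $\mu/\rho\le\varepsilon/\rho^2$. Hence, in both regimes and throughout $\Omega_s$,
$$
\sigma/\tau\le3+2\varepsilon/\rho^2+\mu n. \tag{A.3}
$$

### A.3. Proof of Lemma 4.2

**Lifting.** Let $x_c$ be the centre of the cube and $\pi(x)=x_c+(x-x_c)/(1-2\rho(x))$. This map is Lipschitz on $\{\rho\le1/4\}$. It sends each level set of $\rho$ there onto $\partial\Omega_s$ by a dilation with factor in $[1,2]$. The function $G=(1-4\rho/h)_+\,g(\pi(x),t)$ has trace $g$. Integration over the level sets gives
$$
\|G\|^2\lesssim h\|g\|_\Sigma^2,\qquad \|G_t\|^2\lesssim h\|g_t\|_\Sigma^2,\qquad \|\nabla G\|^2\lesssim h^{-1}\|g\|_\Sigma^2+h\|\nabla_\Gamma g\|_\Sigma^2 .
$$
Put $F_0=-G_t-(b-\mu\operatorname{div}a)G$ and $F_1=\varepsilon\nabla G-\mu aG$. Since $h^2\le\varepsilon$ and $\mu h\le\varepsilon$,
$$
\sup_t\|G\|_s^2+\varepsilon\|\nabla G\|^2+\|F_0\|^2+\varepsilon^{-1}\|F_1\|^2\lesssim B_h. \tag{A.4}
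$$
The function $y=z-G$ has zero trace and satisfies $Ly=Lz+F_0+\operatorname{div}F_1$ weakly.

**Energy inequality.** Let $\Phi=m\phi$ and $\mathbf v=\nabla\log\Phi$. By (8) and (A.2),
$$
\mu a\cdot\mathbf v+2\varepsilon|\mathbf v|^2\le C-c\mu n .
$$
Testing the equation with $\Phi y$ gives
$$
\begin{aligned}
\frac12\frac d{dt}\int\Phi y^2&+\int\Phi\Big(\varepsilon|\nabla y|^2+\varepsilon y\,\mathbf v\cdot\nabla y+\Big(b-\frac\mu2\operatorname{div}a-\frac\mu2a\cdot\mathbf v\Big)y^2\Big)\\
&=\int\Phi(Lz+F_0)y-\int\Phi F_1\cdot(\nabla y+y\mathbf v).
\end{aligned}
$$
Define
$$
D=\int\Phi\big(\varepsilon|\nabla y|^2+\varepsilon|\mathbf v|^2y^2+(1+\mu n)y^2\big).
$$
Since $2|y\,\mathbf v\cdot\nabla y|\le|\nabla y|^2+|\mathbf v|^2y^2$, the second integral on the left is at least $cD-C\int\Phi y^2$. Applying (A.1) to $\sqrt\Phi\,y$ and using (A.3) shows that $\int\Phi(\sigma/\tau)y^2\lesssim D$. Young's inequality now yields
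$$
\frac d{dt}\int\Phi y^2+cD\le C\int\Phi\Big(y^2+\frac\tau\sigma|Lz|^2+F_0^2+\frac{|F_1|^2}\varepsilon\Big). \tag{A.5}
$$
Gronwall's inequality, $\Phi\simeq\phi$ and (A.4) prove (9).

**The three weights.** Condition (8) holds wherever $|\nabla\log\phi|\le4/\ell$. This covers $\phi=1$ and $\phi=1/(\rho+\ell)$. For the third weight, take
$$
\phi=\min\{\rho_-+\ell,\ \rho_++A\delta\}\simeq w,\qquad A=\max\{1,8/\alpha_0\}.
$$
The same bound covers the first branch, and also the second in the reaction regime. On the second branch in the convection regime,
$$
\mu a\cdot\nabla\phi+4\varepsilon|\nabla\phi|^2/\phi\le-\alpha_0\mu+4\ell/A\le0 .
$$
So (8) holds there as well. ∎

## Appendix B. Error Estimation

### B.1. Proof of Theorem 5.1

Take $X=E$. Since $V_E^2/\rho^2=\tau$, inequality (7) gives $\int_\Omega(\tau/\sigma)R^2\lesssim S_E\mathcal L_{int}$. Put $H^2=\|g_t\|_\Sigma^2+\varepsilon\|\nabla_\Gamma g\|_\Sigma^2$. Apply Lemma 4.2 to $e$ with $\phi=1$ and $h=\min\{\delta,\sqrt\varepsilon\|g\|_\Sigma/H\}$, taking $h=\delta$ if $H=0$. Then $B_h\le\ell\|g\|_\Sigma^2+2\sqrt\varepsilon\|g\|_\Sigma H$, which proves (11).

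For (10), let $y\in W_0$ solve $Ly=R$ with $y(0)=0$. Lemma 4.2 gives $\|y\|_E^2\lesssim S_E\mathcal L_{int}$. The remainder $z=e-y$ satisfies $Lz=0$ and has data $e_0$ and $g$.

Given $0<h\le\delta$, set $k=(1+\alpha)/h$ and $\phi=1-\exp(-k\rho)$. For nonnegative $q\in W^{1,1}(\Omega_s)$, we have $\int\nabla\rho\cdot\nabla q\ge-\int_{\partial\Omega_s}q$. To see this, integrate along the inward normal in each of the $2d$ pyramids on which $\rho$ is affine. Taking $q=(1-\phi)z^2$ gives
$$
\int\nabla\phi\cdot\nabla(z^2)\ge k^2\int(1-\phi)z^2-k\int_{\partial\Omega_s}g^2 .
$$
Testing $Lz=0$ with $2\phi z\in H_0^1$ therefore yields
$$
\frac d{dt}\int\phi z^2+2\varepsilon\int\phi|\nabla z|^2+k(\varepsilon k-\mu\alpha)\int(1-\phi)z^2\le C\int\phi z^2+\varepsilon k\int_{\partial\Omega_s}g^2 .
$$
Here $k(\varepsilon k-\mu\alpha)\ge k\ell\ge1$ and $\phi\gtrsim\min\{1,\rho/h\}$. Gronwall's inequality and the bound for $y$ prove (10). ∎

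### B.2. Proof of Theorem 5.3

Take $X=B$, and let $\mathcal G$ be the right side of (12). We split the residual into a part smoothed by diffusion and a part for which we estimate the gradient directly.

**Step 1: Splitting.** Put
$$
\theta_+=\frac{\rho_+}{\rho_++\mu},\qquad \chi=\min\Big\{1,\Big(\frac{\rho^2}{\varepsilon\theta_+}-1\Big)_+\Big\}.
$$
Then $1/\theta=1/\theta_++\varepsilon/\rho^2$. Since $|\nabla\log(\rho^2/\theta_+)|\le3/\rho$, we have $|\nabla\chi|\le6/\rho$.

Where $\chi>0$, we have $\varepsilon/\rho^2<1/\theta_+\le1+\mu/\rho$. This forces $\rho>\delta$, because $\delta(\delta+\mu)\le\varepsilon$. With (A.2), it follows that
$$
\theta_+\le2\theta,\qquad \sigma/\tau\le6+2\mu n\qquad\text{on }\{\chi>0\}. \tag{B.1}
$$
Also $\chi R\in L^2(0,T;H_0^1)$. Where $\chi<1$, we have $1/\theta_+<2\varepsilon/\rho^2$, and hence $1/\varepsilon\le3\theta/\rho^2$.

Let $y\in W_0$ solve $Ly=(1-\chi)R$ with $y(0)=0$. Lemma 4.2 with $\phi\simeq w$, followed by (7), gives
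$$
\int_\Omega w|\nabla y|^2\lesssim\frac1\varepsilon\int_\Omega\frac{w\tau}\sigma(1-\chi)^2R^2\le3\int_\Omega\frac{V_B^2}\sigma\frac{R^2}{\rho^2}\lesssim\mathcal G. \tag{B.2}
$$
The remainder $z=e-y\in W$ satisfies $Lz=\chi R$ and has data $e_0$ and $g$.

Next apply Lemma 4.2 with $\phi=1/(\rho+\ell)$ and $h=\delta$. By (5), $\phi\tau\le V_B^2/\rho^2$. Since $\delta\le\min\{\ell,w\}$, we also have $B_\delta/\ell\le\mathcal L_{dat}$. Thus
$$
\sup_t\int\frac{v^2}{\rho+\ell}+\varepsilon\int_\Omega\frac{|\nabla v|^2}{\rho+\ell}\lesssim\mathcal G\qquad\text{for }v\in\{e,y,z\}. \tag{B.3}
$$
It remains to prove $\int_\Omega w|\nabla z|^2\lesssim\mathcal G$.

**Step 2: A weight for the gradient.** Let $P(s)=s^2/(s+\ell)$, so that $s/(s+\ell)\le P'(s)\le2s/(s+\ell)$. Define
$$
\psi_0=\begin{cases}P(\rho)&\text{in the reaction regime},\\ \min\{\rho_-+\ell,\ P(\rho_+)\}&\text{in the convection regime}.\end{cases}
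$$
Then $\psi_0\le w$. We claim that
$$
\psi_0\le2w\theta_+,\qquad \frac{|\nabla\psi_0|^2}{\psi_0}\le\frac4{\rho+\ell},\qquad cw+\mu a\cdot\nabla\psi_0\le C\psi_0+\frac{C\varepsilon}{\rho+\ell}. \tag{B.4}
$$
If $\rho_+\ge\mu$, the first inequality follows from $\theta_+\ge1/2$. Otherwise $\rho_+\le w$ and $\psi_0\le P(\rho_+)\le\rho_+\theta_+$. The second inequality is clear on the branch $\rho_-+\ell$, and follows from the bound on $P'$ elsewhere. The third has three cases.

- In the reaction regime, $w\le\rho+\ell\le2\psi_0+8\varepsilon/(\rho+\ell)$. The second inequality gives $\mu|\nabla\psi_0|\le\psi_0+\varepsilon/(\rho+\ell)$.
- In the convection regime where $\psi_0=\rho_-+\ell$, both $w$ and $\mu|\nabla\psi_0|$ are at most $\psi_0$.
- In the convection regime where $\psi_0=P(\rho_+)$,
$$
\psi_0-\mu a\cdot\nabla\psi_0\ge\frac{\rho_+(\rho_++\alpha_0\mu)}{\rho_++\ell}\gtrsim\rho_+ .
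$$
Here $w\le2\rho_+$ if $\rho_+\ge\delta$, and $w\le2\delta\le4\varepsilon/(\rho+\ell)$ otherwise.

This proves (B.4). Put $\psi=m\psi_0$. Since $|\nabla\psi|^2/(2\psi)\le m|\nabla\psi_0|^2/\psi_0+\psi|\nabla\log m|^2$, inequalities (A.2) and (B.4) give
$$
\mu a\cdot\nabla\psi+\frac{\varepsilon|\nabla\psi|^2}{2\psi}\le-c(w+\mu n\psi)+C\psi+\frac{C\varepsilon}{\rho+\ell}. \tag{B.5}
$$

**Step 3: The gradient identity.** Multiply $Lz=\chi R$ by $-\operatorname{div}(\psi\nabla z)$, and integrate by parts in every term except the diffusion. This gives
$$
\frac12\frac d{dt}\int\psi|\nabla z|^2+I_1+I_2+I_3=\int\psi\nabla(\chi R)\cdot\nabla z, \tag{B.6}
$$
where, with $\nu$ the outward normal and $z_\nu=\nabla z\cdot\nu$,
$$
\begin{aligned}
I_1&=\int\Big(\varepsilon\psi|\Delta z|^2+\varepsilon\Delta z\,\nabla\psi\cdot\nabla z-\frac\mu2(a\cdot\nabla\psi)|\nabla z|^2\Big),\\
I_2&=\int\psi\Big(\mu\sum_{i,j}\partial_ia_j\,\partial_iz\,\partial_jz-\frac\mu2(\operatorname{div}a)|\nabla z|^2+\nabla(bz)\cdot\nabla z\Big),\\
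I_3&=\int_{\partial\Omega_s}\psi\Big(\frac\mu2(a\cdot\nu)\big(|\nabla_\Gamma g|^2-z_\nu^2\big)-z_\nu\big(g_t+\mu a\cdot\nabla_\Gamma g+bg\big)\Big).
\end{aligned}
$$
The spatial integrations need only $z(t)\in H^2$ and Lipschitz $a,b,\psi$. The time-derivative term is justified, in integrated form, by approximating the $W_0$ part of $z$ by functions in $C^1([0,T];H^2\cap H_0^1)$. This leaves $g$ unchanged.

**Step 4: Estimates of the terms.** Young's inequality gives
$$
\psi|\Delta z|^2+\Delta z\,\nabla\psi\cdot\nabla z\ge-\frac{|\nabla\psi|^2}{4\psi}|\nabla z|^2 .
$$
Hence, by (B.5),
$$
I_1\ge c\int(w+\mu n\psi)|\nabla z|^2-C\int\Big(\psi+\frac\varepsilon{\rho+\ell}\Big)|\nabla z|^2 .
$$
Also $|I_2|\lesssim\int\psi(|\nabla z|^2+z^2)$.

In the reaction regime, $\psi$ vanishes on the boundary and $I_3=0$. In the convection regime, $\psi$ vanishes on the outflow faces. On the inflow faces,
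$$
a\cdot\nu\le-\alpha_0,\qquad \psi_0\le\ell\le2\mu,\qquad \mu\psi_0\le\min\{\ell^2,\rho_+^2\}\le w^2 .
$$
Absorbing the term linear in $z_\nu$ into the quadratic one, we obtain
$$
I_3\ge-C\int_{\partial\Omega_s}\frac\psi\mu\big(g^2+g_t^2+\mu^2|\nabla_\Gamma g|^2\big)\ge-C\int_{\partial\Omega_s}\big(g^2+g_t^2+w^2|\nabla_\Gamma g|^2\big).
$$

The integrand on the right of (B.6) vanishes outside $\{\chi>0\}$. On that set, (B.1) and (B.4) give $\psi\tau\lesssim V_B^2$. By Young's inequality with weight $\sigma/\tau$ and (B.1), the right side of (B.6) is at most
$$
\kappa\int(6+2\mu n)\psi|\nabla z|^2+\frac C\kappa\int\frac{V_B^2}\sigma\Big(\frac{R^2}{\rho^2}+|\nabla R|^2\Big)
$$
for any $\kappa>0$. Choosing $\kappa$ small, we arrive at
$$
\begin{aligned}
\frac d{dt}\int\psi|\nabla z|^2+c\int w|\nabla z|^2\le{}&C\int\psi|\nabla z|^2+C\int\frac{z^2+\varepsilon|\nabla z|^2}{\rho+\ell}+C\int\frac{V_B^2}\sigma\Big(\frac{R^2}{\rho^2}+|\nabla R|^2\Big)\\
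&+C\int_{\partial\Omega_s}\big(g^2+g_t^2+w^2|\nabla_\Gamma g|^2\big).
\end{aligned} \tag{B.7}
$$
By (B.3), (7) and the definition of $\mathcal L_{dat}$, the last three terms have time integral at most $C\mathcal G$. The initial value satisfies $\int\psi|\nabla e_0|^2\lesssim\mathcal L_{dat}$. Gronwall's inequality gives $\int_\Omega w|\nabla z|^2\lesssim\mathcal G$. Together with (B.2) and (B.3), this proves (12). ∎

### B.3. Proof of the Lower Bound in Theorem 5.5

**Construction.** Fix $x_0\in\Omega_s$ and put
$$
r=\rho(x_0),\qquad t_0=c_0\tau(x_0),\qquad t_1=2c_0\theta(x_0),
$$
where $c_0\le\min\{T/4,1/(8\alpha)\}$ is chosen below. Then $2t_0\le t_1\le T/2$.

Let $Y'=\mu a(Y)$ with $Y(0)=x_0$, and let $U_t$ be the ball of radius $r/4$ about $Y(t)$. The coordinates of $Y$ are nondecreasing, and $\mu\theta\le\rho_+$ gives $|Y(t)-x_0|\le\rho_+(x_0)/4$ for $t\le t_1$. Hence $\rho_\pm\ge\rho_\pm(x_0)/2$ on $U_t$. In particular, $U_t\subset\Omega_s$ and $w\ge w(x_0)/2$ there.

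For $t\le t_0$, the inequality $\mu\tau\le\rho$ gives $U_t\subset B(x_0,r/2)$. On this ball, (4) implies $V+r|\nabla V|\lesssim V(x_0)$.

Fix $\eta\in C_c^\infty(B(0,1/4))$ with $\|\partial_1\eta\|_{L^2}=1$. For $t\le t_1$, set
$$
Z(x,t)=r^{-d/2}(\partial_1\eta)\big((x-Y(t))/r\big).
$$
Let $z\in W_0$ solve $Lz=\mathbf 1_{\{t<t_0\}}Z$ with $z(0)=0$. Then
$$
\|VLz\|^2+\|\nabla(VLz)\|^2\lesssim t_0V(x_0)^2/r^2. \tag{B.8}
$$

**Persistence of the error.** The energy identity
$$
\frac12\frac d{dt}\|z\|_s^2+\varepsilon\|\nabla z\|_s^2+\int\Big(b-\frac\mu2\operatorname{div}a\Big)z^2=\int zLz \tag{B.9}
$$
gives $\sup_t\|z\|_s\lesssim t_0$. Let $L^*Z=-Z_t-\varepsilon\Delta Z-\mu\operatorname{div}(aZ)+bZ$. Since $Z_t+\mu a\cdot\nabla Z=\mu(a-a(Y))\cdot\nabla Z$ and $a$ is Lipschitz,
$$
\|L^*Z\|_s\lesssim1+\varepsilon/r^2\le1/\theta(x_0).
$$
Neither implicit constant depends on $c_0$. Now $\frac d{dt}\int zZ=\int ZLz-\int zL^*Z$. For a sufficiently small fixed $c_0$, it follows that
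$$
\int z(t)Z(t)\ge t_0-Ct_0t_1/\theta(x_0)\ge t_0/2\qquad(t_0\le t\le t_1). \tag{B.10}
$$

**The two norms.** Integrating by parts in $x_1$ in (B.10) gives $\|\nabla z(t)\|_{L^2(U_t)}\gtrsim t_0/r$. Therefore $\|z\|_B^2\gtrsim w(x_0)\theta(x_0)t_0^2/r^2$. Dividing by (B.8) yields $C_B(V)\gtrsim V_B(x_0)^2/V(x_0)^2$.

Inequality (B.10) also gives $\|z(t_0)\|_s\ge t_0/2$. For $t\ge t_0$, (B.9) gives $\|z(t_0)\|_s^2\le\|z(t)\|_s^2+C\|z\|_E^2$. Averaging over $T/2<t<T$, we find $\|z\|_E^2\gtrsim t_0^2$. Dividing by (B.8) yields $C_E(V)\gtrsim V_E(x_0)^2/V(x_0)^2$. Taking the supremum over $x_0$ completes the proof. ∎

### B.4. Proof of Theorem 5.7

For $V=V_B$ we have $S_B\le\Lambda$, so the first inequality in (i) follows from Theorem 5.3.

Put $H=1+\mu/w+\varepsilon/w^2$. Differentiating $R=Le$ gives $|R|+w|\nabla R|\lesssim[e]H$. Since $\mu/w\le1+\mu/\rho_+$ and $w\ge\rho$, we have $\theta H\le2$. By (2), $wH\le\rho+3\ell$. Thus (4) and (5) give
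$$
|VR|^2+|\nabla(VR)|^2\lesssim[e]^2(\theta H)(wH)\frac\tau{\rho^2}\lesssim\frac{[e]^2}{\rho+\delta}.
$$
The initial integrand in $\mathcal L_{dat}$ has the same bound, and the boundary integrand is at most $C[e]^2$. Since $\int(\rho+\delta)^{-1}\le2d\log(2/\varepsilon)$, the second inequality in (i) follows. Combining the two inequalities gives the bound for $p^*$.

For (ii), the same pointwise bounds hold with $\mathcal K$ in place of $[e]$. Hence $\widehat{\mathcal L}$ is an average of $N$ independent variables with mean $\mathcal L_{bal}$ and values in $[0,A]$, where $A=C\mathcal K^2\log(2/\varepsilon)$. The multiplicative Chernoff bound states that
$$
\mathbb P\big(\widehat{\mathcal L}\le\mathcal L_{bal}/2\big)\le\exp\big(-N\mathcal L_{bal}/(8A)\big).
$$
Either $\mathcal L_{bal}\le8A\log(1/\beta)/N$, or $\mathcal L_{bal}\le2\widehat{\mathcal L}$ with probability at least $1-\beta$. Part (i) finishes the proof. ∎

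## Appendix C. Stability for Coupled Systems

**Proof of Theorem 5.8.** Let $\mathcal G$ be the right side of the asserted estimate, and put $L_k=\partial_t-\varepsilon_k\Delta+a^k\cdot\nabla$. Every component is in the convection regime, with $1\le\ell_k\le2$. The weights of Appendix B.2 therefore satisfy
$$
1/(\rho+\ell_k)\simeq1,\qquad \psi_k\simeq\rho_+^2\le w_j\qquad\text{for all }j,k. \tag{C.1}
$$
Let $y_k\in W_0$ solve $L_ky_k=(1-\chi_k)R_k$ with $y_k(0)=0$. The scalar bounds (B.2) and (B.3) give $\|y_k\|_{B,k}^2\lesssim\mathcal G$. The remainders $z_k=e_k-y_k$ satisfy
$$
L_kz_k+H_k=\chi_kR_k,\qquad H_k=\sum_jb_{kj}(y_j+z_j).
$$

Derive (A.5) for $z_k-G_k$, where $G_k$ is the lifting of $g_k$ with $h=\delta_k$. Use $\phi=1/(\rho+\ell_k)$, take $\chi_kR_k$ as the source, and add $-H_k$ to $F_0$. The only new term is bounded by
$$
C\sum_j\big(\|z_j-G_j\|_s^2+\|G_j\|_s^2+\|y_j\|_s^2\big).
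$$
Summing over $k$ and applying Gronwall's inequality proves (B.3) for every $z_k$.

In (B.6), replace $bz$ by $H_k$ and $bg$ by its trace $\sum_jb_{kj}g_j$. This adds $C\int\psi_k|\nabla H_k|^2+C\sum_j\int_{\partial\Omega_s}g_j^2$ to the right side of (B.7). By (C.1),
$$
\int\psi_k|\nabla H_k|^2\lesssim\sum_j\int\big(\psi_j|\nabla z_j|^2+w_j|\nabla y_j|^2+y_j^2+z_j^2\big).
$$
Summing over $k$ and applying Gronwall's inequality again gives $\sum_k\int_\Omega w_k|\nabla z_k|^2\lesssim\mathcal G$. Adding the bounds for $y_k$ and the $L^2$ bounds for $z_k$ proves the theorem. ∎
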